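# Tails of Wasserstein Barycenters for Elliptically Contoured and Regularly Varying Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** For two regularly varying distributions with nondegenerate tails, the tail of the Wasserstein barycenter is determined by the tails of the marginals. In this paper, we show that this principle fails for more distributions, even elliptically contoured ones. For every $4<\alpha\le 20$, we construct six elliptically contoured distributions on the plane, each equal to a Student distribution with $\alpha$ degrees of freedom outside a compact set, whose barycenter is not regularly varying. Its outer contours oscillate forever, periodically in the logarithm of the radius, with a phase that can be prescribed by a compactly supported change of the generator function. For general marginals, we find exactly when the principle holds in dimension at least three. With three or more marginals, it is true for tail index $2$ and false for every larger index.

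## 1 Introduction

The Wasserstein barycenter [1] is a standard way to average probability distributions, but it can rarely be computed. It is known explicitly on the real line, and it reduces to a matrix equation for elliptically contoured distributions with a common generator function [2, 3]. The Gaussian case underlies the transport of mixture models [4]. Chen and Zhang [5] asked what happens when the generator functions differ. They proved that radial symmetry is preserved, and they computed two barycenters of pairs of elliptically contoured distributions whose outer contours are visibly not ellipses. More recent work studies the Wasserstein distance for different generator functions [6], the closure of location-scatter families [7], and the shape constraints preserved on the line [8]. In higher dimension, even convexity of the support can be lost [9].

The pictures in [5] raise a basic question. Can the outer contours of a barycenter be read from the outer contours of its marginals? The answer is yes on the line and for radial distributions, where one averages quantile functions. For two marginals, de Valk and Segers [10] proved that the optimal coupling of regularly varying distributions has a tail limit determined by the two marginal tails, under a nondegeneracy assumption; see also [11]. The barycenter of two distributions is a linear image of this coupling, so it inherits the property. To our knowledge, the question has not been answered for more than two marginals. One would at least expect elliptically contoured distributions whose generator functions agree outside a bounded interval to have an asymptotically elliptical barycenter.

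In this paper, we prove that this is false (Theorem 4.3). We take six Student distributions on the plane and change the generator function of three of them slightly on a compact interval. The resulting barycenter has the density
$$
c\,r^{-\alpha-2}\bigl(1+a\cos(\omega\log r+\tau)\cos6\theta+O(a^2)+o(1)\bigr),\qquad r\to\infty,
$$
where $a>0$ is small and fixed. Every phase $\tau$ occurs, with the same marginals outside a fixed compact set. Thus barycenters do not preserve regular variation, and their tails depend on the central part of the data. We then consider general regularly varying marginals with finite second moments, so that the tail index is at least $2$. At index $2$, the tail of the barycenter is determined by the marginal tails (Theorem 5.3). At every larger index, in dimension at least three, a compactly supported change of three marginals can move almost all of the tail of the barycenter to a disjoint set of directions (Theorem 5.6).

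The first construction uses several classical ideas. We treat $\log r$ as a time variable in an elliptic problem [12], find a periodic solution by Hopf bifurcation [13], and attach it to a compact core, as is done with periodic ends in geometric analysis [14]. The new observation is that, for rotated copies of one ellipse, the linearized barycenter problem splits into finite tridiagonal blocks, one of which has an oscillating neutral mode.

Section 2 collects the results that we quote. Section 3 studies the linearized problem, and Section 4 constructs the oscillating barycenters. Section 5 treats general regularly varying distributions. Section 6 discusses what remains open.

**Notation.**

- $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and inner product, and $T_\#\mu$ is the image of $\mu$ under $T$.
- $(r,\theta)$ are the polar coordinates of $z\in\mathbb R^2$, and $\mathbb T=\mathbb R/2\pi\mathbb Z$.
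- The weights $\lambda_1,\dots,\lambda_N$ are positive and sum to $1$.
- For $x=(x_1,\dots,x_N)\in(\mathbb R^d)^N$, we write $\bar x=\sum_j\lambda_jx_j$ and $|x|=\max_j\|x_j\|$. Distances in $(\mathbb R^d)^N$ refer to this norm.

## 2 Review of related results

Let $\mathcal P_2(\mathbb R^d)$ be the set of probability measures with finite second moment. A barycenter of $\mu_1,\dots,\mu_N\in\mathcal P_2(\mathbb R^d)$ is a minimizer of $\nu\mapsto\sum_j\lambda_jW_2(\mu_j,\nu)^2$.

**Theorem 2.1** (Agueh and Carlier [1], Gangbo and Święch [15]). *Suppose that the $\mu_j$ have densities. Then the barycenter exists and is unique. A measure $\nu\in\mathcal P_2(\mathbb R^d)$ is the barycenter if and only if there are convex functions $\phi_j:\mathbb R^d\to\mathbb R$ with $(\nabla\phi_j)_\#\nu=\mu_j$ and*
$$
\sum_j\lambda_j\phi_j(z)\le\tfrac12\|z\|^2\quad\text{for all }z,\text{ with equality }\nu\text{-a.e.}\tag{1}
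$$
*In this case $\pi=(\nabla\phi_1,\dots,\nabla\phi_N)_\#\nu$ is the unique coupling of the $\mu_j$ that maximizes $\int\|\bar x\|^2\,d\pi$, and $\nu$ is the image of $\pi$ under $x\mapsto\bar x$.*

The $\phi_j$ are differentiable wherever equality holds in (1). We call $\pi$ the optimal plan.

Consider measures on $\mathbb R^d\setminus\{0\}$ that are finite outside every neighborhood of $0$. Their convergence means convergence of the integrals of all bounded continuous functions that vanish near $0$. The portmanteau and Prokhorov theorems hold on sets bounded away from $0$ [16].

**Definition 2.2.** A probability measure $\mu$ is *regularly varying* with index $\alpha>0$, normalization $b$ and *tail* $\bar\mu\ne0$ if $b(R)\mu(R\,\cdot)\to\bar\mu$ as $R\to\infty$ and $\bar\mu(t\,\cdot)=t^{-\alpha}\bar\mu$ for all $t>0$. The tail is *full* if it has an almost everywhere positive density.

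We also need the linear theory of elliptic systems on $\mathbb R^2$. Let $H^k_\beta$ be the weighted Sobolev space with
$$
\|u\|_{H^k_\beta}^2=\sum_{i\le k}\int_{\mathbb R^2}(1+r^2)^{i-\beta-1}\|D^iu\|^2\,dz .
$$
If $u\in H^4_\beta$, then $u\in C^2$ and $D^iu=O(r^{\beta-i})$ for $i\le2$.

**Theorem 2.3** (Lockhart and McOwen [17]). *Let $\mathcal L$ be a second order elliptic system on $\mathbb R^2$ with smooth coefficients. Suppose that, in the coordinates $(\log r,\theta)$, the coefficients of $r^2\mathcal L$ converge with all derivatives as $r\to\infty$ to those of an elliptic system $r^2\mathcal L^\infty$ with coefficients independent of $r$. Call $\kappa\in\mathbb C$ an indicial root if $\mathcal L^\infty(r^\kappa v(\theta))=0$ for some $v\neq0$. Then the real parts of the indicial roots form a closed discrete set, and $\mathcal L:H^4_\beta\to H^2_{\beta-2}$ is Fredholm for every $\beta$ outside this set.*

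Suppose in addition that $\mathcal L$ is formally symmetric for the weight $(1+r^2)^{-s/2}$. By duality and elliptic regularity, its range then consists of the functions orthogonal, for this weight, to the kernel of $\mathcal L$ in $H^4_{s-\beta}$.

## 3 Linearized barycenter problem for elliptically contoured distributions

In Sections 3 and 4, we take $d=2$, six equal weights, $\alpha>4$ and $s=\alpha+2$. Let
$$
\rho(z)=\frac{\alpha}{2\pi}(1+r^2)^{-s/2},
$$
a Student density with $\alpha$ degrees of freedom. Let $J$ be the rotation by $\pi/6$. For $0<\gamma<1$ and $j\in\mathbb Z/6\mathbb Z$, put
$$
M_j=J^j\begin{pmatrix}1-\gamma&0\\0&1+\gamma\end{pmatrix}J^{-j},\qquad
A_j=J^j\begin{pmatrix}1+\gamma&0\\0&1-\gamma\end{pmatrix}J^{-j}.
$$
Then $\frac16\sum_jM_j=I$ and $M_jA_j=(1-\gamma^2)I$. For $g\in C_c^\infty((1,2))$ with $g>-1$, define
$$
\rho_j=\rho\quad(j\text{ even}),\qquad \rho_j=(1+g(r))\rho\quad(j\text{ odd}),\qquad \mu_j=(M_j)_\#(\rho_j\,dz).\tag{2}
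$$
Each $\mu_j$ is elliptically contoured with scatter matrix $M_j^2$. Given functions $h=(h_j)$, we write
$$
w_j=z+A_j\nabla h_j,\qquad p_j=\rho_j(w_j)\det Dw_j .
$$

**Lemma 3.1.** *Suppose that $h_j\in C^2(\mathbb R^2)$, $\|D^2h_j\|\le\frac14$, $\sum_jh_j=0$, and that all the $p_j$ equal one function $p$. Then the $\mu_j$ are probability measures, and $p$ is the density of their barycenter.*

**Proof.** The functions $\phi_j=\frac12\langle M_jz,z\rangle+(1-\gamma^2)h_j$ are uniformly convex and satisfy (1) with equality everywhere. Hence $\nabla\phi_j=M_jw_j$ is a bi-Lipschitz diffeomorphism of $\mathbb R^2$. By a change of variables, it maps $p\,dz$ to $\mu_j$. Since $\mu_0\in\mathcal P_2(\mathbb R^2)$, the same holds for $p\,dz$ and for every $\mu_j$. Now apply Theorem 2.1. ∎

Let $\Pi$ subtract from a six-tuple its mean. We have to solve
$$
\Pi\bigl((\log p_j)_j\bigr)=0,\qquad \sum_jh_j=0.\tag{3}
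$$
For $g=0$, a solution is $h=0$, and the barycenter is $\rho$. The linearization in $h$ at this solution is
$$
\mathcal Lh=\Pi\bigl((L_jh_j)_j\bigr),\qquad L_ju=\rho^{-1}\operatorname{div}(\rho A_j\nabla u).
$$
On tuples with zero sum, $-\mathcal L$ is the operator of the form $\sum_j\int\langle A_j\nabla h_j,\nabla h_j\rangle\rho\,dz$. It is therefore strongly elliptic and symmetric for the weight $\rho$. The operators $L_j^\infty$ and $\mathcal L^\infty$ are obtained by replacing $\rho$ with $r^{-s}$.

**Definition 3.2.** A tuple $h$ is *symmetric* if
$$
h_j(z)=H_+(J^{-j}z)+(-1)^jH_-(J^{-j}z),
$$
where $H_\pm$ are even in each Cartesian coordinate.

This is invariance under a finite group, generated by the rotation $J^2$ combined with $j\mapsto j+2$, and the reflection $\theta\mapsto-\theta$ combined with $j\mapsto-j$. The left side of (3) is equivariant under this group. In Sections 3 and 4, all spaces of tuples consist of symmetric tuples with zero sum. Theorem 2.3 restricts to them by averaging over the group.

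The functions $H_\pm$ have expansions in $\cos n\theta$, $n=0,2,4,\dots$. Summing over $j$ shows that $\Pi$ deletes the frequencies $n\equiv0\pmod{12}$ of $H_+$ and the frequencies $n\equiv6\pmod{12}$ of $H_-$, and keeps all others. The remaining frequencies form the *blocks*
$$
H_-:\ \{0,2,4\},\ \{8,\dots,16\},\ \{20,\dots,28\},\ \dots\qquad
H_+:\ \{2,\dots,10\},\ \{14,\dots,22\},\ \dots
$$
We call $\{0,2,4\}$ the *central block*. The other blocks are called *outer*. Each of them consists of five consecutive even numbers $n\ge2$.

The map $h\mapsto(L_jh_j)_j$ applies $L_0$ to $H_\pm$. Since $\rho$ is radial, $L_0$ changes a frequency by $0$ or $\pm2$. Hence $\mathcal L$ and $\mathcal L^\infty$ act on each block separately. In complex notation,
$$
L_0^\infty=\Delta+2\gamma(\partial^2+\bar\partial^2)-\frac{s}{r^2}\bigl(r\partial_r+\gamma(\bar z\partial+z\bar\partial)\bigr).
$$
Put $\kappa'=s-\kappa$ and $q=\kappa\kappa'$. Applying this formula to $z^{(\kappa\pm n)/2}\bar z^{(\kappa\mp n)/2}$ gives
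$$
\begin{aligned}
-r^{2-\kappa}L_0^\infty(r^\kappa\cos n\theta)={}&(q+n^2)\cos n\theta+\frac\gamma2(\kappa+n)(\kappa'-n+2)\cos(n-2)\theta\\
&+\frac\gamma2(\kappa-n)(\kappa'+n+2)\cos(n+2)\theta .
\end{aligned}\tag{4}
$$
So each block is represented by a tridiagonal matrix with diagonal entries $q+n^2$, and its indicial roots are the zeros of the determinant. For $n\geq2$, the product of the two entries linking $n$ and $n+2$ is $\gamma^2E_n/4$, where
$$
E_n=(q-ns+n^2)\bigl(q+(n+2)s+(n+2)^2\bigr).\tag{5}
$$
For $n=0$ the product is $\gamma^2E_0/2$. Let $\mathcal M(\kappa,\gamma)$ be the matrix of the central block.

**Lemma 3.3.** *For every $\alpha>4$ there are $\gamma_*\in(0,1)$ and $\omega_*>0$ such that the only zeros of $\det\mathcal M(\cdot,\gamma_*)$ on the line $\operatorname{Re}\kappa=2$ are the simple zeros $2\pm i\omega_*$. Moreover, the map $(\omega,\gamma)\mapsto\det\mathcal M(2+i\omega,\gamma)$ from $\mathbb R^2$ to $\mathbb C$ has an invertible differential at $(\omega_*,\gamma_*)$.*

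**Proof.** The formula $K=s\gamma^2/(4-3\gamma^2)$ defines a diffeomorphism from $(0,1)$ onto $(0,s)$. By (5),
$$
\begin{aligned}
\det\mathcal M&=q(q+4)(q+16)-\tfrac{\gamma^2}{2}(q+16)E_0-\tfrac{\gamma^2}{4}qE_2\\
&=\bigl(1-\tfrac34\gamma^2\bigr)\,q\,\bigl[q^2-(6K-20)q+64+8K(\alpha-4)\bigr].
\end{aligned}
$$
For $\kappa=2+i\omega$ with $\omega>0$, the number $q(\omega)=2\alpha+\omega^2+i(\alpha-2)\omega$ is not real. It is a root of the bracket if and only if
$$
2\alpha+\omega^2=3K-10,\qquad(4+\omega^2)(\alpha^2+\omega^2)=64+8K(\alpha-4).\tag{6}
$$
Eliminating $K$ gives $\Phi(\omega^2)=0$, where
$$
\Phi(y)=(4+y)(\alpha^2+y)-64-\tfrac83(\alpha-4)(2\alpha+10+y).
$$
This quadratic polynomial satisfies
$$
\Phi(0)=-\tfrac43(\alpha-4)(\alpha+8)<0,\qquad\Phi(\alpha-4)=\alpha(\alpha-3)(\alpha-4)>0 .
$$
It therefore has a simple root $\omega_*^2\in(0,\alpha-4)$. Then $K_*=(2\alpha+10+\omega_*^2)/3$ lies in $(0,s)$ and defines $\gamma_*$. The six zeros of $\det\mathcal M(\cdot,\gamma_*)$ are $0$, $s$, $2\pm i\omega_*$ and $\alpha\pm i\omega_*$.

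Near $(\omega_*,K_*)$, the determinant is a nonvanishing smooth multiple of $q(\omega)-q_1(K)$, where $q_1(K)$ is the root of the bracket in the upper half-plane. The two equations (6) compare the real parts and the squared moduli of $q(\omega)$ and $q_1(K)$. Hence a vector $(\dot\omega,\dot K)$ in the kernel of the differential solves the linearization of (6). This gives $2\omega_*\Phi'(\omega_*^2)\dot\omega=0$ and $3\dot K=2\omega_*\dot\omega$, so the vector is zero. ∎

**Lemma 3.4.** *Let $4<\alpha\le20$ and $0<\gamma<1$. No outer block has an indicial root with $2\le\operatorname{Re}\kappa\le\alpha$.*

**Proof.** Let $\kappa$ lie in this strip, and write $\omega=\operatorname{Im}\kappa$ and $q=x+iy$. Then $x\ge2\alpha+\omega^2$ and $|y|\le(\alpha-2)|\omega|$. For $n\ge2$, put $D_n=(x+n^2)(x+(n+2)^2)$. Since $(\alpha-2)^2\le8(2\alpha+8)$, we have
$$
y^2\le2(2\alpha+8+\omega^2)^2\le2(x+8)^2\le2D_n.\tag{7}
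$$
Let $\zeta_n$ be a square root of $E_n$. We claim that $\xi:=(\operatorname{Re}\zeta_n)^2<\frac43D_n$.

Suppose not. With $m=n+1\ge3$ and $X=x+m^2+1$, we have
$$
D_n=X^2-4m^2,\qquad\zeta_n^2=(X+s+iy)^2-m^2(s+2)^2 .
$$
Eliminate $\operatorname{Im}\zeta_n$ from the real and imaginary parts of the second identity, and use (7). This gives
$$
(X+s)^2=\xi+m^2(s+2)^2\frac{\xi}{\xi+y^2}\ge\frac43(X^2-4m^2)+\frac25m^2(s+2)^2 .
$$
Since $(X+s)^2-\frac43X^2\le4s^2$ and $m\ge3$, we obtain $4s^2\ge\frac{18}5(s+2)^2-48$, that is, $s^2-36s+84\ge0$. This is false for $6<s\le22$, and the claim follows.

The determinant of a tridiagonal matrix depends only on its diagonal and on the products of opposite entries. We may thus replace both entries linking $n$ and $n+2$ by $\gamma\zeta_n/2$. Next divide row $n$ and column $n$ by $(x+n^2)^{1/2}$. The Hermitian part of the resulting matrix has unit diagonal, and its off-diagonal entries have modulus less than $1/\sqrt3$. The adjacency matrix of a path with five vertices has norm $\sqrt3$. So the Hermitian part is positive definite, and the matrix is invertible. ∎

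**Remark 3.5.** The following motivation is not used in the proofs. Six unit vectors $e_j$ at angles $\pi j/6$ satisfy $\sum_j(-1)^j\langle e_j,z\rangle^4=0$. Hence the fourth moments of the six projections of any distribution obey a linear relation. As $\gamma\to1$, the marginals with $g=0$ become multiples of these projections of the barycenter. Changing every second generator function violates the relation, and the response is a quartic potential, which is largest in the tail. This is why six marginals and the condition $\alpha>4$ appear.

## 4 Wasserstein barycenter of elliptically contoured distributions with Student tails

In this section, $4<\alpha\le20$. We need two lemmas. The first gives an oscillating solution at infinity. The second shows that a change of the generator function removes every obstruction to extending it to the plane.

**Lemma 4.1.** *There is a smooth curve $a\mapsto(U_a,\omega_a,\gamma_a)\in H^4(\mathbb T^2)\times\mathbb R^2$, defined near $a=0$ and equal to $(0,\omega_*,\gamma_*)$ there, with the following property. For $h=r^2U_a(\omega_a\log r,\theta)$ and $\gamma=\gamma_a$,*
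$$
\|w_j\|^{-s}\det Dw_j=r^{-s}P_a(\omega_a\log r,\theta)\qquad\text{for all }j,
$$
*where $P_a$ is continuous on $\mathbb T^2$ and, uniformly,*
$$
P_a(t,\theta)=1+a\cos t\cos6\theta+O(a^2).\tag{8}
$$

**Proof.** For $h=r^2U(t,\theta)$ with $t=\omega\log r$, both $w_j/r$ and $Dw_j$ are functions on $\mathbb T^2$. Since $H^2(\mathbb T^2)$ is a Banach algebra of continuous functions,
$$
F(U,\omega,\gamma)=\Pi\Bigl(\bigl(\log\det Dw_j-s\log(\|w_j\|/r)\bigr)_j\Bigr)
$$
is a smooth map into $H^2(\mathbb T^2)$ near $(0,\omega_*,\gamma_*)$. It vanishes when $U=0$.

Its derivative in $U$ at this point is the elliptic operator $\Lambda U=\mathcal L^\infty(r^2U)$, which is Fredholm. On the Fourier mode $e^{ilt}$, the operator $-\Lambda$ acts by the block matrices at $\kappa=2+il\omega_*$. By Lemmas 3.3 and 3.4, all of them are invertible except the central ones with $l=\pm1$, which have rank two. Let $v=(v_0,v_2,v_4)$ and $\ell$ be right and left null vectors of $\mathcal M(2+i\omega_*,\gamma_*)$. The kernel of $\Lambda$ has real dimension two. It contains the tuple $V$ given by
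$$
H_+=0,\qquad H_-=\operatorname{Re}\bigl(e^{it}(v_0+v_2\cos2\theta+v_4\cos4\theta)\bigr).
$$
The range of $\Lambda$ consists of the tuples whose central coefficient of $e^{it}$ is annihilated by $\ell$.

As $\kappa=2+i\omega_*$ is not real, no off-diagonal coefficient in (4) vanishes. Thus $v_4=0$ would imply $v_2=v_0=0$. So $v_4\ne0$, and $L_0^\infty(r^\kappa\sum_n v_n\cos n\theta)$ is a nonzero multiple of $r^{\kappa-2}\cos6\theta$. We multiply $v$ by a complex constant so that
$$
L_j^\infty(r^2V_j)=\cos t\cos6\theta\qquad\text{for all }j.\tag{9}
$$

For $W$ in a closed complement of $\ker\Lambda$, consider $a^{-1}F(a(V+W),\omega,\gamma)$. This map extends smoothly to $a=0$, where it vanishes at $(W,\omega,\gamma)=(0,\omega_*,\gamma_*)$. Its derivative in $W$ at that point is an isomorphism onto the range of $\Lambda$. Modulo this range, its derivative in $(\omega,\gamma)$ is a nonzero multiple of $\ell\,(d\mathcal M)\,v$. By Jacobi's formula, this is a nonzero multiple of $d\det\mathcal M$, which is invertible by Lemma 3.3.

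The implicit function theorem now gives a smooth curve of zeros of $F$ with $U_a=aV+O(a^2)$. The equation $F=0$ says that $\|w_j\|^{-s}\det Dw_j$ does not depend on $j$, and (9) gives (8). ∎

Let $\mathcal L$ now denote the operator with $\gamma=\gamma_*$. By Theorem 2.3, we can fix $\eta\in(0,1)$ such that no indicial root has real part in $[2-\eta,2)\cup(\alpha,\alpha+\eta]$.

**Lemma 4.2.** *There is a finite-dimensional space $G\subset C_c^\infty((1,2))$ such that*
$$
\mathcal A:H^4_{2-\eta}\times G\to H^2_{-\eta},\qquad \mathcal A(u,g)=\mathcal Lu+\Pi\bigl((\mathbf 1_{\{j\text{ odd}\}}\,g(r))_j\bigr),
$$
*is surjective.*

**Proof.** The range of $\mathcal L$ is the annihilator of the finite-dimensional space $Z=\{v\in H^4_{\alpha+\eta}:\mathcal Lv=0\}$. It suffices to show that every nonzero $v\in Z$ satisfies $\sum_{j\text{ odd}}\int g\,v_j\,\rho\,dz\ne0$ for some $g\in C_c^\infty((1,2))$.

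The component $\tilde v$ of $v$ in an outer block also belongs to $Z$. Its five Fourier coefficients solve a linear differential system in $r$ with a regular singular point at infinity. The exponents there are the indicial roots of the block. By Lemma 3.4 and the choice of $\eta$, none has real part in $[2-\eta,\alpha+\eta]$. Therefore the bound $\tilde v=O(r^{\alpha+\eta})$ improves to $\tilde v=O(r^2)$ and $\nabla\tilde v=O(r)$. Integration by parts gives
$$
\sum_j\int_{r<R}\langle A_j\nabla\tilde v_j,\nabla\tilde v_j\rangle\rho\,dz=O(R^{4-s})\longrightarrow0 .
$$
So $\tilde v$ is constant. It has no frequency $0$, so it vanishes.

Hence $v$ is given by $H_+=0$ and $H_-=y_0(r)+y_2(r)\cos2\theta+y_4(r)\cos4\theta$. The $y_n$ are real analytic on $[0,\infty)$, because $\mathcal L$ is elliptic with analytic coefficients. Suppose that $y_0\equiv0$, and let $n\in\{2,4\}$ be the smallest index with $y_n\not\equiv0$. Then $y_n(r)\sim cr^l$ at the origin, with $c\ne0$ and $l\ge1$. The first order term of $L_0$ is negligible near the origin. By (4) with $s=0$, the coefficient of $\cos(n-2)\theta$ in $L_0H_-$ is therefore asymptotic to
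$$
\tfrac12\gamma_*(l+n)(l+n-2)\,c\,r^{l-2}.
$$
This contradicts $\mathcal Lv=0$. Thus $y_0\not\equiv0$, and by analyticity $y_0$ does not vanish identically on $(1,2)$. The pairing above equals $-6\pi\int_1^2g\,y_0\,\rho\,r\,dr$, which is nonzero for a suitable $g$. ∎

**Theorem 4.3.** *Let $4<\alpha\le20$, let $a>0$ be sufficiently small, and take $\gamma=\gamma_a$. For every $\tau\in\mathbb T$ there is $g\in C_c^\infty((1,2))$, of size $O(a)$ in every $C^k$ norm, with the following properties. The six elliptically contoured measures (2) are probability measures. Their barycenter $\nu$ with equal weights has a positive continuous density $p$, and*
$$
p(z)=\rho(z)\bigl(P_a(\omega_a\log r+\tau,\theta)+O(r^{-\eta})\bigr),\qquad r\to\infty,\tag{10}
$$
*where $P_a$ is the periodic function (8). In particular, $\nu$ is not regularly varying.*

**Proof.** **Step 1.** Fix a smooth radial function $\chi$ that vanishes for $r\le1$ and equals $1$ for $r\ge2$. Put
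$$
h^a=\chi\,r^2U_a(\omega_a\log r+\tau,\theta),
$$
and let $\mathcal G(u,g)=\Pi((\log p_j)_j)$, computed with $h=h^a+u$ and $\gamma=\gamma_a$. We have
$$
\log\rho(w)=\text{const}-s\log\|w\|-\tfrac s2\log(1+\|w\|^{-2}).
$$
A shift of $\tau$ is a dilation, so Lemma 4.1 applies to $h^a$ for $r\ge2$. In that region, only the last term contributes to $\mathcal G(0,0)$. Its value at $w=z$ is independent of $j$ and is removed by $\Pi$.

Consequently, on an annulus $R<r<2R$ rescaled to unit size, $\mathcal G(0,0)$ has $H^2$ norm $O(aR^{-2})$. On a fixed disc its norm is $O(a)$. Summing over dyadic annuli gives
$$
\|\mathcal G(0,0)\|_{H^2_{-\eta}}\le Ca.\tag{11}
$$
On the same rescaled annuli, $R^{-2}h$ has $H^4$ norm $O(a+\|u\|_{H^4_{2-\eta}})$, and the derivatives of $\log\rho$ are bounded uniformly in $R$. Also $\gamma_a-\gamma_*=O(a)$. Since $H^2$ is an algebra on each annulus and on the disc, $\mathcal G$ is a $C^1$ map from a fixed neighborhood of $0$ in $H^4_{2-\eta}\times G$ to $H^2_{-\eta}$, and
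$$
\|D\mathcal G(u,g)-\mathcal A\|\le C\bigl(a+\|u\|_{H^4_{2-\eta}}+\|g\|_G\bigr).\tag{12}
$$
The constants do not depend on $a$ or $\tau$.

**Step 2.** By Lemma 4.2, $\mathcal A$ has a bounded right inverse $\mathcal B$. By (11) and (12), the map $y\mapsto y-\mathcal G(\mathcal By)$ is a contraction of the ball of radius $2Ca$ in $H^2_{-\eta}$ when $a$ is small. Its fixed point gives a zero $(u,g)$ of $\mathcal G$ of norm $O(a)$. Since $G$ is finite-dimensional, $g=O(a)$ in every $C^k$ norm.

The tuple $h=h^a+u$ solves (3), and $D^2h=O(a)$ uniformly on $\mathbb R^2$. By Lemma 3.1, the common value $p$ of the $p_j$ is the density of the barycenter. The bounds $\nabla u=O(r^{1-\eta})$ and $D^2u=O(r^{-\eta})$ give (10).

**Step 3.** Integrating (10) and using (8), we find
$$
\frac{\nu\{r>R,\ \cos6\theta>0\}}{\nu\{r>R\}}=\frac12+\frac a\pi\operatorname{Re}\frac{\alpha e^{i\tau}R^{i\omega_a}}{\alpha-i\omega_a}+O(a^2)+O(R^{-\eta}).
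$$
For small $a$, this ratio has no limit as $R\to\infty$. If $\nu$ were regularly varying, its tail would have a density, because $p/\rho$ is bounded above and below. The ratio would then converge. ∎

**Remark 4.4.** Outside the disc of radius $4$, the marginals do not depend on $\tau$, and they equal the Student distributions obtained with $g=0$. The barycenter of the latter is the radial density $\rho$. By (8), distinct phases $\tau$ give distinct profiles in (10). So the same marginal tails are compatible with circular outer contours and with a continuum of oscillating ones.

**Example 4.1.** For $\alpha=20$, equations (6) give $\omega_*\approx1.28$ and $\gamma_*\approx0.967$. The six ellipses have an axis ratio of about $60$. By (10), the distant contours of the barycenter satisfy
$$
r=R\Bigl(1+\frac as\cos(\omega_a\log R+\tau)\cos6\theta+O(a^2)+o(1)\Bigr).
$$
The six bulges reappear, turned by $30^\circ$, each time $R$ is multiplied by about $11.6$.

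## 5 Wasserstein barycenter of regularly varying distributions

We now allow general marginals and determine the indices for which their tails determine the tail of the barycenter. Finite second moments force $\alpha\ge2$. The value $\alpha=2$ does occur, for example with densities of order $\|x\|^{-d-2}(\log\|x\|)^{-2}$.

**Definition 5.1** (Tail plan). Let $\bar\mu_1,\dots,\bar\mu_N$ be tails of index $\alpha$. A *tail plan* consists of a measure $\pi$ on $(\mathbb R^d)^N\setminus\{0\}$ and convex functions $f_j:\mathbb R^d\to[0,\infty]$ with $f_j(0)=0$. We require that $\pi\{x_j\in E\}=\bar\mu_j(E)$ for all Borel sets $E\not\ni0$, and that
$$
S(x):=\sum_j\lambda_jf_j(x_j)-\tfrac12\|\bar x\|^2
$$
be nonnegative everywhere and zero on the support of $\pi$.

The marginal condition gives $\pi\{|x|>R\}\le CR^{-\alpha}$. Varying one component of $x$ shows that
$$
S(x)=0\quad\Longrightarrow\quad\bar x\in\partial f_j(x_j)\ \text{ and }\ f_j(x_j)\le\langle\bar x,x_j\rangle\le|x|^2 .\tag{13}
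$$

**Lemma 5.2.** *(a) Let $(\mu_j^n)_n$ be tight sequences of absolutely continuous measures in $\mathcal P_2(\mathbb R^d)$, with optimal plans $\pi_n$. Suppose that $R_n\to\infty$ and $b_n\mu_j^n(R_n\cdot)\to\bar\mu_j$ for each $j$. Then a subsequence of $b_n\pi_n(R_n\cdot)$ converges to a tail plan.*

*(b) If $\bar\mu_j$ is full, every tail plan satisfies $f_j(y)\le C\|y\|^2$ on $\mathbb R^d$, where $C$ depends only on the tails. The same bound holds on any half-line from $0$ that has positive $\bar\mu_j$ measure.*

**Proof.** (a) Convergence of the marginals gives a subsequential limit $\pi$ with the required marginals. Let $\phi_j^n$ be as in Theorem 2.1. At every point $x$ of the support of $\pi_n$, we have $x_j\in\partial\phi^n_j(\bar x)$ and equality in (1) at $\bar x$.

By tightness, there is a bounded sequence of such points $x^n$. Adding constants with zero weighted sum, we arrange that $\phi_j^n(\bar x^n)=\frac12\|\bar x^n\|^2$. Then $\phi_j^n(z)\ge-C(1+\|z\|)$. Together with (1), this shows that a subsequence of $R_n^{-2}\phi^n_j(R_n\cdot)$ converges locally uniformly to convex functions $\phi_j\ge0$ that satisfy the inequality in (1).

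The subgradient relations and the equality pass to the support of $\pi$. By Fenchel's inequality, the Legendre transforms $f_j=\phi_j^*$ have all the required properties.

(b) By (13), $\bar\mu_j\{f_j>K^2R^2\}\le C(KR)^{-\alpha}$. So if $\bar\mu_j(E)>0$, there is $K$ such that every dilate $RE$ contains a point where $f_j\le K^2R^2$. For a full tail, apply this to small balls around the vertices of a large simplex centered at $0$, and use convexity. For a half-line, apply it to a segment. ∎

**Theorem 5.3.** *Let $d\ge1$ and $N\ge2$. Suppose that $\mu_1,\dots,\mu_N\in\mathcal P_2(\mathbb R^d)$ have densities and are regularly varying with index $2$, a common normalization $b$ and full tails. Then their barycenter is regularly varying with normalization $b$, and its tail depends only on the weights and the tails of the $\mu_j$.*

**Proof.** **Step 1.** Let $(\pi,f)$ and $(\tilde\pi,\tilde f)$ be two tail plans. Suppose first that $\tilde S$ vanishes on the support of $\pi$. Then (13) gives $\nabla f_j=\nabla\tilde f_j$ almost everywhere, because $\bar\mu_j$ is full. Hence $f=\tilde f$.

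**Step 2.** In general, put $h_j=\tilde f_j-f_j$ and
$$
\varepsilon(R)=R^{-2}\max_j\sup_{\|y\|\le R}|h_j(y)|,
$$
which is bounded by Lemma 5.2(b). The sum $\sum_j\lambda_jh_j(x_j)$ equals $\tilde S$ on the support of $\pi$ and $-S$ on the support of $\tilde\pi$. Let $\chi$ be the indicator function of $(r,R]$, where $0<r<R$. Since the two plans have the same marginals,
$$
\int\chi(|x|)\tilde S\,d\pi+\int\chi(|x|)S\,d\tilde\pi=\sum_j\lambda_j\int\bigl(\chi(|x|)-\chi(\|x_j\|)\bigr)h_j(x_j)\,d(\pi-\tilde\pi).
$$
The last integrand vanishes unless $\|x_j\|\le r<|x|$ or $\|x_j\|\le R<|x|$. Therefore
$$
\int_{r<|x|\le R}\tilde S\,d\pi\le C\bigl(\varepsilon(r)+\varepsilon(R)\bigr).\tag{14}
$$
In particular, $\int\tilde S\,d\pi<\infty$.

**Step 3.** The rescaling $(\pi,f)\mapsto(t^2\pi(t\,\cdot),t^{-2}f(t\,\cdot))$ preserves tail plans. Applied to both plans, it turns the integral of $\tilde S\,d\pi$ over a set $E$ into the original integral over $tE$. Let $t_n\to0$ or $t_n\to\infty$. By Lemma 5.2(b), a subsequence of the rescaled plans converges to a pair of tail plans, with locally uniform convergence of the potentials.

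As the total integral is finite, the limiting integral over every annulus is zero. By Step 1, the limiting potentials coincide. Thus $\varepsilon(t)\to0$ as $t\to0$ and as $t\to\infty$. Now (14) gives $\int\tilde S\,d\pi=0$, and Step 1 gives $f=\tilde f$.

**Step 4.** The inequality $S\ge0$ implies $f_j(y)\ge\frac12\lambda_j\|y\|^2$. By (13), $\bar x\neq0$ on the support of $\pi$. Since $\partial f_1(0)=\{0\}$, also $x_1\ne0$ there. Hence the image of any tail plan under $x\mapsto\bar x$ is the same nonzero measure $(\nabla f_1)_\#\bar\mu_1$. It is homogeneous, because rescaling preserves tail plans. By Lemma 5.2(a), the barycenter $\nu$ satisfies $b(R)\nu(R\,\cdot)\to(\nabla f_1)_\#\bar\mu_1$. ∎

We next show that Theorem 5.3 fails at every larger index. Let $d\ge3$, $N=3$, $\lambda_j=\frac13$, $\alpha>2$ and $\beta=2^{-1/\alpha}$. For $k\in\mathbb Z/6\mathbb Z$, define the unit vectors
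$$
v_k=\bigl(\sin\vartheta\cos\tfrac{k\pi}3,\ \sin\vartheta\sin\tfrac{k\pi}3,\ \cos\vartheta,\ 0,\dots,0\bigr).
$$
Then $c_1=\langle v_k,v_{k+1}\rangle=1-\frac12\sin^2\vartheta$ and $c_2=\langle v_k,v_{k+2}\rangle=1-\frac32\sin^2\vartheta$. The condition $\alpha>2$ is equivalent to $2\beta>\beta^{-1}$. So we can take $\sin^2\vartheta$ slightly less than $\frac23$ and obtain
$$
0<c_2<c_1(2\beta-\beta^{-1}).\tag{15}
$$
Let $dm=\alpha t^{-\alpha-1}dt$ on $(0,\infty)$. For $j=1,2,3$, let $\bar\mu_j$ consist of one copy of $m$ on each of the half-lines spanned by $v_j$ and $v_{j+3}$.

A triple $x$ with components on these half-lines is described by its *type*, which is a set of three indices $k$, and by its *radii* $t_k\ge0$. There are eight types: six of the form $\{k-1,k,k+1\}$, and two of the form $\{k,k+2,k+4\}$. We call $\{k-1,k,k+1\}$ *good* if $k$ is odd.

Let $\Gamma$ be the union of the three half-lines of triples with a good type and radii $(\beta t,t,\beta t)$. Let $\pi^*$ give the parameter $t$ the measure $m$ on each of them. Since $2\beta^\alpha=1$, the marginals of $\pi^*$ are the $\bar\mu_j$. Finally, put $a_k=2c_1\beta$ for odd $k$ and $a_k=c_1/\beta+c_2$ for even $k$, and define
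$$
Q(x)=\frac12\sum_ka_kt_k^2-\sum_{i<j}\langle x_i,x_j\rangle .
$$

**Lemma 5.4.** *The form $Q$ is positive definite on each type that is not good. On a good type with radii $(p,t,p')$,*
$$
Q=\frac{c_1}{2\beta}\bigl((p-\beta t)^2+(p'-\beta t)^2\bigr)+\frac{c_2}2(p-p')^2.\tag{16}
$$
*In particular, $Q\ge0$, with equality exactly on $\Gamma$.*

**Proof.** Formula (16) follows by expansion. By (15), $c_2<c_1\beta$, so $a_k>2c_2$ for all $k$. This settles the types $\{k,k+2,k+4\}$. For $\{k-1,k,k+1\}$ with $k$ even, split the form into its parts symmetric and antisymmetric in the two outer radii. The antisymmetric part is positive. The symmetric part is positive definite because
$$
a_k(a_{k+1}-c_2)-2c_1^2=c_2\bigl(c_1(2\beta-\beta^{-1})-c_2\bigr)>0 .\qquad∎
$$

For odd $k$, there is a reflection of $\mathbb R^d$ that sends each $v_l$ to $v_{2k-l}$. It acts on triples by reflecting all components and exchanging the two whose index is not $k$ modulo $3$. A measure on triples is called *invariant* if these three maps preserve it.

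**Lemma 5.5.** *There is $\delta>0$ with the following property. If an invariant tail plan $\pi$ for $\bar\mu_1,\bar\mu_2,\bar\mu_3$ satisfies*
$$
\pi\{\operatorname{dist}(x,\Gamma)>R\}\le\delta R^{-\alpha}\qquad\text{for }0<R\le\tfrac12,
$$
*then $\pi$ is concentrated on $\Gamma$.*

**Proof.** For $k\equiv j\pmod3$, put $u_k(t)=3f_j(tv_k)-\frac12(1+a_k)t^2$. On each type,
$$
9S=Q+\sum_ku_k(t_k).\tag{17}
$$
By Lemma 5.2(b), $|u_k(t)|\le Ct^2$. The function $u_k'(t)+(1+a_k)t$ is nondecreasing. At a point of the support with $t_k>0$, the number $-\partial Q/\partial t_k$ lies between the one-sided derivatives of $u_k$, because $S$ is minimal there.

**Step 1.** Fix a small $\varepsilon>0$, and take $\delta<\varepsilon^\alpha(1-(1+\varepsilon)^{-\alpha})$. For $t\le1$, the triples with a component in $[t,(1+\varepsilon)t]v_k$ have mass greater than $\delta(\varepsilon t)^{-\alpha}$. So one of them lies in the support and within distance $\varepsilon t$ of $\Gamma$. This triple has a good type, and $\nabla Q=O(\varepsilon t)$ there by (16).

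Using such points on both sides of $t$ and the monotonicity above, we get $|u_k'(t)|\le C\varepsilon t$. Hence $|u_k(t)|\le C\varepsilon t^2$ for $t\le1$, where $C$ depends only on $\alpha$ and $\vartheta$. By (17), $Q(x)\le3C\varepsilon|x|^2$ at all points of the support with $|x|\le1$. If $\varepsilon$ is small enough, Lemma 5.4 shows that all these points have a good type and positive radii.

**Step 2.** Let such a point have radii $(p,t,p')$. By invariance, $(p',t,p)$ is also in the support. Comparing these two points with $(p,t,p)$ and $(p',t,p')$, where $S\ge0$, gives $c_2(p-p')^2\le0$. Thus $p=p'$. In the same way, exchanging the middle radii of two such points $(p,t,p)$ and $(\tilde p,\tilde t,\tilde p)$ gives $(p-\tilde p)(t-\tilde t)\ge0$.

By invariance, the restriction of $\pi$ to $\{|x|\le1\}$ induces the same measure $\sigma$ on the pairs $(p,t)$ for all three good types. Its support is monotone and its marginals have no atoms. So $\sigma\{\tilde p>p\}=\sigma\{\tilde t>t\}$ at every point $(p,t)$ of its support.

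An odd index belongs to one good type and an even index belongs to two. Since $\pi\{|x|>1\}$ is finite, the marginal conditions give
$$
t^{-\alpha}=\sigma\{\tilde t>t\}+O(1),\qquad p^{-\alpha}=2\sigma\{\tilde p>p\}+O(1).
$$
Hence $p=\beta t+O(t^{1+\alpha})$, and $\nabla Q=O(|x|^{1+\alpha})$ on the support near $0$.

If $K$ is large and $t$ is small, the interval $[t,t+Kt^{1+\alpha}]$ has $m$-measure greater than $\pi\{|x|>1\}$. It therefore contains the radius $t_k$ of one of the points just considered. The monotonicity argument of Step 1 now gives $u_k'(t)=O(t^{1+\alpha})$ and $u_k(t)=O(t^{2+\alpha})$ as $t\to0$.

**Step 3.** Each $u_k$ is $m$-integrable, near $0$ by Step 2 and near infinity because $\alpha>2$. Since $\pi$ and $\pi^*$ have the same marginals, (17) yields
$$
-\int Q\,d\pi=\sum_{k=1}^6\int u_k\,dm=9\int S\,d\pi^*\ge0 .
$$
By Lemma 5.4, $\pi$ is concentrated on $\Gamma$. ∎

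**Theorem 5.6.** *Let $d\ge3$, $N\ge3$, $\alpha>2$ and $\varepsilon>0$, and let the weights be arbitrary. There are measures $\mu_j,\mu_j'\in\mathcal P_2(\mathbb R^d)$ with bounded densities and two disjoint cones $\mathcal C,\mathcal C'$ with the following properties. Outside a ball, the densities of $\mu_j$ and $\mu_j'$ coincide and are smooth, positive and homogeneous of degree $-d-\alpha$. For all $R\ge1$, the barycenters $\nu$ of the $\mu_j$ and $\nu'$ of the $\mu'_j$ satisfy*
$$
\nu\bigl(\mathcal C\bigm|\|z\|>R\bigr)\ge1-\varepsilon,\qquad\nu'\bigl(\mathcal C'\bigm|\|z\|>R\bigr)\ge1-\varepsilon .
$$

**Proof.** Repeating a marginal reduces the problem to $N=3$. By Theorem 2.1, the barycenter depends only on the laws of the vectors $\lambda_jx_j$. After dilating the marginals, we may thus assume $\lambda_j=\frac13$.

**Step 1.** Let $\sigma_k^n$ be the probability measure on the unit sphere with density proportional to $\exp(n\langle v_k,\cdot\rangle)$. Let $m_k$ be the restriction of $m$ to $(1,\infty)$ for odd $k$ and to $(\beta,\infty)$ for even $k$. These restrictions have masses $1$ and $2$. In polar coordinates, define
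$$
\mu_j^n=\tfrac13\bigl(m_j\otimes\sigma_j^n+m_{j+3}\otimes\sigma^n_{j+3}\bigr),\qquad j=1,2,3.
$$
The optimal plan $\pi_n$ is unique, so it is invariant.

As $n\to\infty$, the $\mu_j^n$ converge in $W_2$ to the marginals of $\frac13\pi^*|_{\{t>1\}}$. The optimal value is continuous under this convergence, so every weak limit of $\pi_n$ is optimal for the limiting marginals. For these marginals, maximizing $\int\|\bar x\|^2$ is the same as minimizing $\int Q$, and the minimum is zero. Hence every weak limit is concentrated on $\Gamma$. It follows that
$$
B_n(R):=3R^\alpha\,\pi_n\{\operatorname{dist}(x,\Gamma)\ge R\}
$$
tends to zero uniformly for $R$ in bounded intervals.

**Step 2.** We claim that $\Delta_n:=\sup_{R>0}B_n(R)$ tends to zero. Otherwise, there is $\delta'\in(0,\delta]$ with $\Delta_n>\delta'$ along a subsequence. Choose $R_n$ with $B_n(R_n)>\delta'$ and less than twice the infimum of all such radii. By Step 1, $R_n\to\infty$, and so $3R_n^\alpha\mu_j^n(R_n\cdot)\to\bar\mu_j$.

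By Lemma 5.2(a), a subsequence of $3R_n^\alpha\pi_n(R_n\cdot)$ converges to an invariant tail plan $\pi$. The portmanteau theorem for open sets shows that $\pi$ satisfies the hypothesis of Lemma 5.5. For closed sets, it gives $\pi\{\operatorname{dist}(x,\Gamma)\ge1\}\ge\delta'$. This contradicts Lemma 5.5.

**Step 3.** The vectors $v_k+\beta(v_{k-1}+v_{k+1})$ span six distinct half-lines. Let $Y$ be the union of those with odd $k$, and $Y'$ the union of the others. For small $c>0$, the cones
$$
\mathcal C=\{z:\operatorname{dist}(z,Y)<c\|z\|\},\qquad\mathcal C'=\{z:\operatorname{dist}(z,Y')<c\|z\|\}
$$
are disjoint. The map $x\mapsto\bar x$ is $1$-Lipschitz and sends $\Gamma$ to $Y$. So the barycenter $\nu_n$ of the $\mu^n_j$ satisfies
$$
\nu_n(\{\|z\|>R\}\setminus\mathcal C)\le\tfrac13\Delta_n(cR)^{-\alpha}.
$$
On $\Gamma$ we have $\|\bar x\|\ge|x|/3$. Thus $\|x_1\|>8R$ and $\operatorname{dist}(x,\Gamma)<R$ together imply $\|\bar x\|>R$. For $R\ge1$, this gives
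$$
\nu_n\{\|z\|>R\}\ge\tfrac13(2\cdot8^{-\alpha}-\Delta_n)R^{-\alpha}.
$$
The first inequality of the theorem follows with $\mu_j=\mu_j^n$ and $n$ large.

Finally, define $\mu_j'$ in the same way with odd and even indices exchanged. This changes the marginals only inside the unit ball. The new triple is the old one rotated by $\pi/3$ in the first two coordinates and relabeled. This rotation maps $\mathcal C$ to $\mathcal C'$, which proves the second inequality. ∎

## 6 Conclusion and discussion

We have shown that the outer contours of a Wasserstein barycenter cannot in general be recovered from those of its marginals. Six elliptically contoured distributions with exact Student tails can have a barycenter with no limiting shape. For $d\ge3$ and $N\ge3$, full marginal tails of index $\alpha\ge2$ always determine the tail of the barycenter if and only if $\alpha=2$. Thus an exact model for the tails of the data is not enough to predict the extremes of their barycenter.

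Several questions remain. The restriction $\alpha\le20$ in Theorem 4.3 is used only in Lemma 3.4, while the neutral mode exists for every $\alpha>4$. We expect the theorem to hold in this whole range, but we have not proved it. We do not know whether fewer than six elliptically contoured marginals suffice, or whether oscillation can occur for them when $2<\alpha\le4$. We have not determined whether the oscillating tails persist under all small compactly supported changes of the generator functions. Finally, for Gaussian tails the limiting equation at infinity is no longer elliptic, so the method of Section 4 does not apply.
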